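\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3.2cm]{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathbb{P}}

\title{A short proof of the asymptotic validity of bootstrap-based
threshold functions in sequential change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A closed-end monitoring procedure signals a change when a detector crosses a
threshold function. To spread false alarms over the monitoring period, the
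successive values of that function can be taken to be conditional empirical
quantiles of bootstrap replicates of the detector. Kojadinovic and Verdier
showed that the resulting test has the prescribed asymptotic level at every
step, and asymptotic power one when the detector diverges, provided that the
bootstrap is consistent and a limiting distribution function is continuous.
We give a short, self-contained proof of their theorem under the same
assumptions. An elementary deterministic lemma encloses all the estimated
thresholds between two nonrandom vectors. Level and power both follow from
this enclosure, and the only asymptotic input is the convergence of
distribution functions at fixed points. The lemma also gives a finite-sample
bound on the error in the false alarm probabilities.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\bm X_1,\dots,\bm X_m$ be a \emph{learning sample}, that is, consecutive
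observations known to come from a stationary time series, and write $F$ for
their common distribution function (d.f.). Further observations are then
examined one at a time, up to a horizon $n>m$, in order to test
\begin{equation}
  \label{eq:H0}
  H_0: \text{ the whole sequence } \bm X_1,\dots,\bm X_n
  \text{ comes from that stationary time series}.
\end{equation}
At time $k$, a statistic $D_m(k)$ of $\bm X_1,\dots,\bm X_k$, the
\emph{detector}, is compared with a threshold, and the first exceedance
triggers an alarm. Following \cite{ChuStiWhi96}, one asks that the probability
of an alarm under $H_0$ approach a given level $\alpha$ as $m\to\infty$.

This requirement leaves open when false alarms occur. \cite{AnaKos18} proposed
to distribute them uniformly over time, and control limits with prescribed
alarm rates were considered earlier by \cite{MarConWooDra95}. Building on these
ideas, \cite{KojVer21} divide the monitoring period into $p$ intervals and
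estimate one threshold per interval. The $j$th threshold is an empirical
quantile computed from the bootstrap replicates that have crossed none of the
first $j-1$ thresholds. Their Theorem~3.3 establishes the asymptotic validity
of this procedure for any detector and any consistent resampling scheme (we
use the numbering of the arXiv version). Our purpose is to give a simpler
proof of that theorem.

Three difficulties have to be handled. Each threshold is defined by
conditioning on earlier random thresholds. The thresholds and the detector
depend on the same learning sample. Finally, the limiting d.f.\ is only assumed
to be continuous, so that the thresholds need not converge. The original proof,
which is the only one known to us, carries three asymptotic statements
together through an induction \citep[Lemma~B.1]{KojVer21}. They concern the
uniform consistency of the conditional empirical d.f.s, the conditional
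probabilities of no alarm, and the limiting conditional d.f.s evaluated at the
estimated thresholds. A second lemma deals with power. The argument also uses
the multivariate P\'olya theorem and two results of \citet[Lemmas~2.2
and~4.2]{BucKoj19}, which supply the uniform consistency of the empirical
d.f.\ of the replicates and the case of a single threshold. In a related
setting, \cite{XuMutKonFri24} validate recursively defined permutation critical
values for group sequential trials, but their result concerns specific
statistics with a multivariate normal limit.

None of these results is needed here. We construct two nonrandom vectors of
thresholds, one slightly liberal and one slightly conservative. If the
empirical d.f.s of the replicates are accurate \emph{at these two vectors},
then the estimated thresholds lie between them. This statement is
deterministic, and its induction step consists of two chains of inequalities.
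Once it is available, the random thresholds can be replaced by nonrandom ones,
which removes the three difficulties together.

Two of the ideas used are classical. Comparing a single estimated quantile with
nonrandom quantiles of slightly different orders is a standard device; see
\citet[Lemma~A.1]{RomSha12}, \citet[Section~3]{CheCheKat13} and, recently,
\cite{Koj26}. Obtaining the consistency of a resampling d.f.\ from two
replicates by a second moment computation goes back to \cite{Hoe52}; see also
\cite{BucKoj19}. What we add is a choice of the two vectors for which the
comparison is preserved by the successive conditionings.

The second section describes the procedure, states the theorem and records a
finite-sample by-product. The third contains concluding remarks. The complete
proof of the theorem is in Appendices~\ref{sec:aux} and~\ref{sec:proof:thm},
and the by-product is derived in Appendix~\ref{sec:proof:prop}.

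\section{The threshold estimation procedure and its validity}

\subsection{Estimation of the threshold function}

Fix $T>0$, an integer $p\geq1$ and $\alpha\in(0,1)$, and put
\[
  n=\ip{m(T+1)}, \qquad \beta=(1-\alpha)^{1/p}, \qquad \xi=1-\beta.
\]
The \emph{detector function} is $\Db_m(t)=D_m(\ip{mt})$, $t\in[1,T+1]$, where
$D_m(m)=0$. With $t_j=1+jT/p$, its domain is partitioned into the intervals
$I_j=[t_{j-1},t_j)$, $1\leq j<p$, and $I_p=[t_{p-1},t_p]$. The goal is that,
under $H_0$, an alarm occurs in $I_j$ with probability $\xi$ given that none
has occurred before.

Bootstrap replicates $\Db_m^{[1]},\Db_m^{[2]},\dots$ of $\Db_m$ are computed
from the learning sample and auxiliary random weights. As usual, they are
independent and identically distributed conditionally on the learning sample.
Independent Monte Carlo replicates are a special case. The procedure only
involves the random vector
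\[
  \bm S_m=\Big(\sup_{t\in I_1}\Db_m(t),\dots,\sup_{t\in I_p}\Db_m(t)\Big)
\]
and the random vectors $\bm S_m^{[b]}$ obtained in the same way from the
$\Db_m^{[b]}$.

Inequalities between vectors are componentwise, and $\bm y\leq_j\bm x$ means
that $y_i\leq x_i$ for all $i\leq j$. Given $B$ replicates, let $\hat H_0=1$
and
\[
  \hat H_j(\bm x)=\frac1B\sum_{b=1}^B\1\big(\bm S_m^{[b]}\leq_j\bm x\big),
  \qquad \bm x\in\R^p,\ j\in\{1,\dots,p\}.
\]
Thus $\hat H_j(\bm x)$ is the proportion of replicates that exceed none of the
thresholds $x_1,\dots,x_j$. Coordinates on which a function does not depend
will be omitted when convenient. The estimated thresholds
$\hat{\bm g}=(\hat g_1,\dots,\hat g_p)$ are the successive conditional
empirical quantiles
\begin{equation}
  \label{eq:g}
  \hat g_j=\inf\left\{y\in\R:
  \frac{\hat H_j(\hat g_1,\dots,\hat g_{j-1},y)}
       {\hat H_{j-1}(\hat g_1,\dots,\hat g_{j-1})}\geq\beta\right\},
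  \qquad j\in\{1,\dots,p\}.
\end{equation}
They are well defined and finite because, by right-continuity, each step leaves
$\hat H_j(\hat g_1,\dots,\hat g_j)\geq\beta^j>0$. The estimated
\emph{threshold function} $\tau_m^B$ equals $\hat g_j$ on $I_j$. Hats indicate
dependence on $m$ and $B$; in \cite{KojVer21}, $\hat g_j$ is written
$g_{j,m}^B$.

\subsection{Asymptotic validity}

We write $\ell^\infty([1,T+1])$ for the bounded functions on $[1,T+1]$ with the
supremum norm, and `$\leadsto$' for weak convergence as in \cite{vanWel96}. The
notation $m,B\to\infty$ imposes no relation between $m$ and $B$. The proof of
the next result is given in Appendix~\ref{sec:proof:thm}.

\begin{thm}[{\citealp[Theorem~3.3]{KojVer21}}]
  \label{thm:main}
  Suppose that, under $H_0$ in~\eqref{eq:H0} and as $m\to\infty$,
  \begin{equation}
    \label{eq:boot}
    (\Db_m,\Db_m^{[1]},\Db_m^{[2]})\leadsto(\Db_F,\Db_F^{[1]},\Db_F^{[2]})
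    \qquad\text{in }\{\ell^\infty([1,T+1])\}^3,
  \end{equation}
  where the three limits are independent and identically distributed, and that
  the d.f.\ of
  $\bm S=\big(\sup_{t\in I_1}\Db_F(t),\dots,\sup_{t\in I_p}\Db_F(t)\big)$ is
  continuous. Then the following hold as $m,B\to\infty$.
  \begin{enumerate}
  \item[(i)] Under $H_0$,
    $\Pr\{\sup_{t\in I_1}\Db_m(t)\leq\hat g_1\}\to(1-\alpha)^{1/p}$ and, for
    $j\in\{2,\dots,p\}$,
    \[
      \Pr\Big\{\sup_{t\in I_j}\Db_m(t)\leq\hat g_j \,\Big|\,
      \sup_{t\in I_i}\Db_m(t)\leq\hat g_i\text{ for all }i<j\Big\}
      \to(1-\alpha)^{1/p}.
    \]
  \item[(ii)] Under $H_0$, $\Pr(\Db_m\leq\tau_m^B)\to1-\alpha$.
  \item[(iii)] If, instead, the observations following the learning sample are
    such that $\sup_{t\in[1,T+1]}\Db_m(t)\to\infty$ in probability, then
    \[
      \Pr\{\Db_m(t)>\tau_m^B(t)\text{ for some }t\in[1,T+1]\}\to1.
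    \]
  \end{enumerate}
\end{thm}

\begin{remark}
  \label{rem:alt}
  As in \cite{KojVer21}, a change can only affect the observations that follow
  the learning sample. The replicates, and hence $\hat{\bm g}$, therefore have
  the same distribution in~(iii) as under $H_0$.
\end{remark}

\begin{remark}
  The theorem cannot be proved by showing that $\hat{\bm g}$ converges to a
  constant and applying Slutsky's lemma. Take $p=1$, let $S$ be uniform on
  $[0,1]$ with probability $\beta$ and uniform on $[2,3]$ otherwise, and let
  the $S_m^{[b]}$ be independent copies of $S$. By the central limit theorem
  for $\hat H_1(1)$, both $\Pr(\hat g_1\leq1)$ and $\Pr(\hat g_1\geq2)$ tend to
  $1/2$.
\end{remark}

\begin{remark}
  The idea of the proof is the following. A conditional quantile is in general
  not monotone in the thresholds that define the conditioning event. However,
  \eqref{eq:g} compares two counts: the number of replicates that reach step
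  $j$, and the number that are stopped at step $j$. Each of these counts is
  nondecreasing in the earlier thresholds. Bounds on
  $\hat g_1,\dots,\hat g_{j-1}$ thus give bounds on both counts, and hence on
  $\hat g_j$.
\end{remark}

\subsection{A finite-sample bound}

In their simulations, \citet[Section~5.2]{KojVer21} found that the test tends
to become more liberal as $p$ grows when the data are serially dependent, and
suggested that errors propagate from one threshold to the next. Our argument
bounds this propagation by a factor linear in $p$. Denote the probability of no
alarm in the first $j$ intervals by
\begin{equation}
  \label{eq:pi}
  \pi_j=\Pr(\bm S_m\leq_j\hat{\bm g}),\qquad j\in\{1,\dots,p\}.
\end{equation}
The next result, which plays no role in the proof of Theorem~\ref{thm:main}, is
established in Appendix~\ref{sec:proof:prop}.

\begin{prop}
  \label{prop:finite}
  Let $m$ and $B$ be arbitrary, let $H$ be any continuous d.f.\ on $\R^p$, and
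  set
  \[
    \rho=\sup_{\bm x\in\R^p}|\Pr(\bm S_m\leq\bm x)-H(\bm x)|,\qquad
    \hat\rho=\sup_{\bm x\in\R^p}|\hat H_p(\bm x)-H(\bm x)|.
  \]
  If $0<\delta<\alpha(1-\alpha)^2/(3p)$, then
  \[
    \max_{1\leq j\leq p}|\pi_j-(1-\alpha)^{j/p}|
    \leq\rho+\frac{3p\delta}{1-\alpha}+\Pr(\hat\rho>\delta).
  \]
\end{prop}

\section{Concluding remarks}

The validity of the recursive threshold estimation procedure reduces to a
deterministic comparison and a second moment computation. Only two facts about
weak convergence are used. It is preserved by continuous maps
\citep[Theorem~1.3.6]{vanWel96} and, for random vectors, it implies convergence
of the d.f.s at every continuity point of the limiting d.f.

Since the assumptions are unchanged, the applications in
\citet[Section~4]{KojVer21} carry over as they stand. Checking these
assumptions for a particular detector and resampling scheme is a separate task,
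which we have not revisited. We have also not examined whether the dependence
on $p$ in Proposition~\ref{prop:finite} is sharp.

\appendix

\section{An auxiliary lemma for the proof of Theorem~\ref{thm:main}}
\label{sec:aux}

Let $\bm S=(S_1,\dots,S_p)$ be any random vector with a continuous d.f. Put
$H_0=1$ and $H_j(\bm x)=\Pr(\bm S\leq_j\bm x)$, $j\in\{1,\dots,p\}$. Each $H_j$
is continuous, being the uniform limit of $H_p(x_1,\dots,x_j,y,\dots,y)$ as
$y\to\infty$: the difference is at most $\Pr(\max_i S_i>y)$.

\begin{lem}
  \label{lem:enclosure}
  Let $0<\eps<(1-\alpha)^2$ and $c_j^\pm=\beta^j\pm\eps\{(1+\xi)^j-1\}$. There
  are nonrandom vectors $\bm l,\bm u\in\R^p$, not depending on $m$ or $B$, such
  that
  \begin{equation}
    \label{eq:lu}
    H_j(\bm l)=c_j^-\quad\text{and}\quad H_j(\bm u)=c_j^+,
    \qquad j\in\{0,\dots,p\}.
  \end{equation}
  Moreover, $\bm l<\hat{\bm g}\leq\bm u$ whenever
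  \begin{equation}
    \label{eq:close}
    |\hat H_j(\bm x)-H_j(\bm x)|\leq\xi\eps/3
    \qquad\text{for all }\bm x\in\{\bm l,\bm u\}\text{ and }j\in\{1,\dots,p\}.
  \end{equation}
\end{lem}

\begin{proof}
  The numbers $c_j^\pm$ are chosen so that $c_0^\pm=1$ and
  \begin{equation}
    \label{eq:rec}
    c_{j-1}^--c_j^-=\xi(c_{j-1}^++\eps),\qquad
    c_{j-1}^+-c_j^+=\xi(c_{j-1}^--\eps).
  \end{equation}
  Since $1+\xi\leq1/\beta$, we have, for $0\leq j\leq p$,
  \[
    c_j^+-\eps\geq c_j^--\eps=\beta^j-\eps(1+\xi)^j
    \geq1-\alpha-\frac{\eps}{1-\alpha}>0.
  \]
  Both sequences are therefore positive and, by~\eqref{eq:rec}, strictly
  decreasing. Once $l_1,\dots,l_{j-1}$ have been chosen, the continuous
  function $y\mapsto H_j(l_1,\dots,l_{j-1},y)$ has limits $0$ at $-\infty$ and
  $c_{j-1}^-$ at $+\infty$, so it equals $c_j^-$ at some $l_j\in\R$.
  Constructing $\bm u$ in the same way gives~\eqref{eq:lu}.

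  For the second claim, let $\hat E_j=\hat H_{j-1}-\hat H_j$. Then
  $\hat E_j(\bm x)$ is the proportion of replicates that exceed $x_j$ but none
  of $x_1,\dots,x_{j-1}$. Both $\hat E_j$ and $\hat H_{j-1}$ are nondecreasing
  in $x_1,\dots,x_{j-1}$, and \eqref{eq:g} says that, for every $y\in\R$,
  \begin{equation}
    \label{eq:iff}
    \hat g_j\leq y\iff
    \hat E_j(\hat g_1,\dots,\hat g_{j-1},y)\leq\xi\hat H_{j-1}(\hat{\bm g}).
  \end{equation}
  Assume~\eqref{eq:close}, and replace every $c_i^-$ in~\eqref{eq:rec} by
  $\hat H_i(\bm l)$ and every $c_i^+$ by $\hat H_i(\bm u)$. The total error in
  each identity is at most $(2+\xi)\xi\eps/3<\xi\eps$, so that
  \[
    \hat E_j(\bm l)>\xi\hat H_{j-1}(\bm u)\quad\text{and}\quad
    \hat E_j(\bm u)<\xi\hat H_{j-1}(\bm l),\qquad j\in\{1,\dots,p\}.
  \]
  Now suppose that $l_i<\hat g_i\leq u_i$ for all $i<j$, which is vacuous for
  $j=1$. By monotonicity,
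  \begin{align*}
    \hat E_j(\hat g_1,\dots,\hat g_{j-1},l_j)
    &\geq\hat E_j(\bm l)>\xi\hat H_{j-1}(\bm u)
      \geq\xi\hat H_{j-1}(\hat{\bm g}),\\
    \hat E_j(\hat g_1,\dots,\hat g_{j-1},u_j)
    &\leq\hat E_j(\bm u)<\xi\hat H_{j-1}(\bm l)
      \leq\xi\hat H_{j-1}(\hat{\bm g}).
  \end{align*}
  By~\eqref{eq:iff}, $l_j<\hat g_j\leq u_j$, and the claim follows by
  induction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof:thm}

\begin{proof}
  We first work under $H_0$. The maps $f\mapsto\sup_{t\in I_j}f(t)$ are
  Lipschitz, so \eqref{eq:boot} implies that
  $(\bm S_m,\bm S_m^{[1]},\bm S_m^{[2]})$ converges weakly to a triple of
  independent copies of $\bm S$. Fix $j$ and $\bm x$. As $H_j$ is continuous,
  $\Pr(\bm S_m\leq_j\bm x)\to H_j(\bm x)$. Likewise, since the replicates are
  exchangeable, as $m,B\to\infty$,
  \begin{align*}
    \Ex\{\hat H_j(\bm x)\}&=\Pr(\bm S_m^{[1]}\leq_j\bm x)\to H_j(\bm x),\\
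    \Ex\{\hat H_j(\bm x)^2\}&\leq B^{-1}
    +\Pr(\bm S_m^{[1]}\leq_j\bm x,\ \bm S_m^{[2]}\leq_j\bm x)\to H_j(\bm x)^2.
  \end{align*}
  Hence $\hat H_j(\bm x)\to H_j(\bm x)$ in mean square, and so in probability.

  Take $\eps$, $\bm l$ and $\bm u$ as in Lemma~\ref{lem:enclosure}, and let $r$
  be the probability that $\bm l<\hat{\bm g}\leq\bm u$ fails. Each of the $2p$
  inequalities in~\eqref{eq:close} holds with probability tending to one, so
  $r\to0$. Whatever the dependence between $\bm S_m$ and $\hat{\bm g}$, the
  probabilities in~\eqref{eq:pi} satisfy
  \begin{equation}
    \label{eq:sandwich}
    \Pr(\bm S_m\leq_j\bm l)-r\leq\pi_j\leq\Pr(\bm S_m\leq_j\bm u)+r.
  \end{equation}
  The two bounds tend to $c_j^-$ and $c_j^+$. Letting $\eps\downarrow0$ shows
  that $\pi_j\to\beta^j$. The probabilities in~(i) are $\pi_1$ and
  $\pi_j/\pi_{j-1}$, which tend to $\beta$, and the probability in~(ii) is
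  $\pi_p$, which tends to $\beta^p=1-\alpha$.

  In the situation of~(iii), keep $\eps$ fixed. By Remark~\ref{rem:alt}, $r$ is
  the same as under $H_0$, and therefore
  \[
    \Pr(\Db_m\leq\tau_m^B)\leq
    r+\Pr\Big\{\sup_{t\in[1,T+1]}\Db_m(t)\leq\max_{1\leq j\leq p}u_j\Big\}\to0.
    \qedhere
  \]
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}
\label{sec:proof:prop}

\begin{proof}
  Apply Lemma~\ref{lem:enclosure} to a vector $\bm S$ with d.f.\ $H$ and to
  $\eps=3p\delta/\alpha$. Sending the last $p-j$ coordinates to infinity shows
  that $|\Pr(\bm S_m\leq_j\bm x)-H_j(\bm x)|\leq\rho$ and
  $|\hat H_j(\bm x)-H_j(\bm x)|\leq\hat\rho$ for all $j$ and $\bm x$. By
  Bernoulli's inequality, $\xi\geq\alpha/p$, that is, $\delta\leq\xi\eps/3$.
  Thus~\eqref{eq:sandwich} holds with $r\leq\Pr(\hat\rho>\delta)$, and it gives
  $c_j^--\rho-r\leq\pi_j\leq c_j^++\rho+r$. It remains to note that
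  $|c_j^\pm-\beta^j|\leq\eps(\beta^{-p}-1)=3p\delta/(1-\alpha)$.
\end{proof}

\end{document}
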